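# Effect of per-packet round-trip time averaging on the global stability of RCP with two delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rate Control Protocol (RCP) divides its gain $a$ by an average round-trip time. A per-packet average depends on the flow rates, but non-linear studies usually hold it constant. We ask whether this matters. We consider the fluid model without queue feedback, on one link with two round-trip times, and take the average over the arriving packets. With equally many flows of each kind and delay ratio $N$, local stability is lost at a gain of order $N$. We prove that the Hopf bifurcation there is super-critical for every $N$. Global stability, however, is first lost at $a=(1+o(1))\ln\ln N$ as $N\to\infty$. For $N\ge16$ and $a\ge3\ln N$, every solution that starts from sufficiently small rates oscillates forever, and for large $N$ these solutions approach one stable limit cycle. With thirteen long flows per short flow and a sufficiently large delay ratio, large oscillations coexist with a stable equilibrium at $a=3/2$. Hence the design rule $a<\pi/2$ does not ensure global stability in this model.

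## 1. Introduction

In the Rate Control Protocol (RCP), a router computes one rate for all the flows that cross a link [3]. The update has a dimensionless gain $a$, and it is divided by an average round-trip time $\overline T$ to compensate for feedback delay. On the basis of a local analysis, Voice and Raina [13] proposed averaging over packets rather than over flows. The proportionally fair model of Kelly, Raina and Voice [9] uses such an average. Without queue feedback, $a<\pi/2$ is sufficient for its local stability.

Several non-linear results support the design without queue feedback. With one link and one round-trip time, the model is Wright's equation. It is globally stable for $a\le3/2$ [14], and indeed for $a\le\pi/2$ [11]. For one link and arbitrary delays, Voice, Abuthahir and Raina [12] proved global stability for $a<1/2$. For two equally weighted delays, Abuthahir and Raina [1] found that the Hopf bifurcation is always super-critical, whereas queue feedback can make it sub-critical. They recommend dropping queue feedback in order to avoid large limit cycles.

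Both [1] and [12] define $\overline T(t)$ as a rate-weighted average, and then analyze an equation in which it is constant. The replacement is exact for equal delays, and it never changes the linearization. The setting of [1] is a natural place to test it, since there the locally stable range of $a$ grows without bound as the two delays separate. We therefore ask: *do the non-linear conclusions survive when the average round-trip time is allowed to move?* Instability of RCP in certain topologies was reported in [7], but we know of no analysis of this question.

We answer it for one link without queue feedback, with the average taken over the packets arriving at the link. Let $N$ be the ratio of the two delays. With equally many flows of each kind, we prove the following.

* The Hopf bifurcation remains super-critical. It occurs at a gain larger than $(N+1)/2$.
* As $N\to\infty$, global stability is first lost at $a=\ln\ln N+O(\ln\ln\ln N)$.
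* For $N\ge16$ and $a\ge3\ln N$, a start from sufficiently small rates leads to recurrent overload by a factor of at least $e^{a-2}$.

With thirteen long flows per short flow and $N$ sufficiently large, we prove that global stability fails at $a=3/2$.

The mechanism is simple. When the rate grows, the short flows respond first and supply a larger share of the packets. This lowers $\overline T$, which makes the rate grow faster still. The resulting overload drives the rate close to zero, and the process repeats.

Section 2 describes the model, Section 3 its local behavior, and Section 4 its global behavior. Section 5 collects the conclusions and their limits. The longer calculations are in the Appendices.

## 2. Models

A link of capacity $C$ and target utilization $\gamma$ carries $n_1$ flows with round-trip time $\tau_1>0$ and $n_2$ flows with round-trip time $\tau_2\ge\tau_1$. Without queue feedback, the rate satisfies
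$$
\dot R(t)=\frac{aR(t)}{\gamma C\,\overline T(t)}\Big(\gamma C-n_1R(t-\tau_1)-n_2R(t-\tau_2)\Big),\tag{1}
$$
where $a>0$ and
$$
\overline T(t)=\frac{n_1\tau_1R(t-\tau_1)+n_2\tau_2R(t-\tau_2)}{n_1R(t-\tau_1)+n_2R(t-\tau_2)}.\tag{2}
$$
Formula (2) is the mean round-trip time of the packets arriving at time $t$, wherever the link lies on the routes. The definition in [1, 9, 12] weights by the current source rates. It coincides with (2) when the link is adjacent to the sources. Replacing (2) by its equilibrium value gives what we call the *frozen model*.

Put $m=n_2/n_1$, $N=\tau_2/\tau_1$, $x=n_1R/(\gamma C)$ and $z=\ln x$. Then
$$
\dot z(t)=\frac{a\,y(t)\,(1-y(t))}{\tau_1x(t-\tau_1)+m\tau_2x(t-\tau_2)},\qquad y(t)=x(t-\tau_1)+m\,x(t-\tau_2).\tag{3}
$$
Here $y$ is the offered load relative to its target. Initial functions are continuous and strictly positive on $[-\tau_2,0]$. By the method of steps, solutions exist for all $t\ge0$. The equilibrium is $x^*=1/(1+m)$. We call it *globally stable* if it is locally asymptotically stable and attracts all these solutions.

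The case considered in [1] is $m=1$. In this case we take $\tau_1$ as the unit of time and write $x_1=x(t-1)$ and $x_N=x(t-N)$, and similarly for other functions. Equation (3) becomes
$$
\dot z=g\,(1-x_1-x_N),\qquad g=a\,\frac{x_1+x_N}{x_1+Nx_N}.\tag{4}
$$
The effective gain $g$ satisfies
$$
\frac aN\le g\le a,\qquad g\le\frac aN\Big(1+\frac{x_1}{x_N}\Big),\qquad g\ge a\Big(1-\frac{Nx_N}{x_1}\Big),\qquad g\ge\frac a2\min\Big\{1,\frac{x_1}{Nx_N}\Big\}.\tag{5}
$$
We also have
$$
-a\Big(x_1+\frac{x_N}N\Big)\le\dot z\le a,\qquad\text{and}\qquad \dot z\ge-\frac aN\,x_N\quad\text{if }x_1\le\tfrac12.\tag{6}
$$
The first lower bound follows from the Cauchy–Schwarz inequality $y^2\le(x_1+Nx_N)(x_1+x_N/N)$. For the second, if $y>1$ then $y(y-1)\le(x_N+\frac12)(x_N-\frac12)\le x_N^2$.

## 3. Local Stability and Hopf Bifurcation Analysis

Equation (3) and the frozen model have the same linearization,
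$$
\dot w(t)=-\frac{a}{\tau_1+m\tau_2}\big(w(t-\tau_1)+m\,w(t-\tau_2)\big).
$$
We use two known facts about it. First, $\dot w=-\sum b_iw(t-\tau_i)$ with $b_i>0$ is asymptotically stable if $\sum b_i\tau_i<\pi/2$ [2]. So $x^*$ is locally asymptotically stable whenever $a<\pi/2$. Second, for $m=1$ the linearization is asymptotically stable if and only if [1, Section 3.2]
$$
a<a_H(N):=\frac{\pi}{2\sin\vartheta},\qquad \vartheta=\frac{\pi}{N+1}.
$$
In particular, $a_H(N)>(N+1)/2$.

The moving average changes the quadratic and cubic terms, so the type of the bifurcation has to be determined again.

**Theorem 1.** *Let $m=1$ and $N\ge1$. Equation (3) undergoes a super-critical Hopf bifurcation at $a=a_H(N)$, and the bifurcating cycles are orbitally asymptotically stable.*

The proof is in Appendix A. Thus the local conclusion of [1] survives.

## 4. Global Stability Analysis

### 4.1. With equal numbers of flows

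Throughout this subsection $m=1$. We begin with a sufficient condition for global stability. The first bound in its proof is Wright's [14], and the last step uses the idea of exponential ordering [10].

**Theorem 2.** *The equilibrium of (4) is globally stable if $a\le1/4$, or if*
$$
2ae^a+3a+2\le\ln N.\tag{7}
$$

*Proof.* In both cases $a<a_H$, so it remains to prove attraction.

If $t\ge1$ and $x(t)\ge e^a$, then $x_1\ge1$ by (6), and so $\dot z(t)<0$. The solution cannot stay above $e^a$, since eventually we would have $\dot z\le-a/N$. Hence $x\le e^a$ for all large $t$.

Suppose that $x$ falls below $1/2$ at a large time $t_0$. While it stays below, (6) gives $\dot z\ge-ae^a(1+1/N)$ up to $t_0+1$, and then $\dot z\ge-ae^a/N$ up to $t_0+N$. After that $\dot z>0$. So $z$ falls by at most $2ae^a$. A solution that stays below $1/2$ forever is eventually increasing, and it tends to $1/2$. In all cases, $x\ge\frac12e^{-2ae^a}$ for large $t$.

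The function $w=x-\frac12$ satisfies
$$
\dot w=-k(t)\,(w_1+w_N),\qquad k=xg.\tag{8}
$$
For large $t$, the coefficient $k$ is bounded away from zero, and (5) gives
$$
k\le\min\Big\{ae^a,\ \frac{3a}{N}\,e^{2a+2ae^a}\Big\}.
$$
Since $3a\le e^{a+1}$, either hypothesis implies $k\le1/e$.

Let $M=\limsup_{t\to\infty}|w(t)|$. By the Arzelà–Ascoli theorem, a sequence of time translates converges to a solution of (8) on $\mathbb R$ with $0<k\le1/e$ and $|w|\le M=|w(0)|$. As (8) is linear in $w$, we may assume $w(0)=M$. Put $h=M-w\ge0$. Then
$$
\dot h=k(M-h_1+w_N)\ge-h_1/e.
$$
The bounded function $q=\dot h+h$ therefore satisfies
$$
q(t)\ge h(t)-e^{-1}h(t-1)=\int_{t-1}^te^{s-t}q(s)\,ds\ge(1-e^{-1})\inf q.
$$
Hence $\inf q\ge0$, and $e^th(t)$ is nondecreasing. Since $h(0)=0$, we get $w\equiv M$ on $(-\infty,0]$. Equation (8) then forces $M=0$. ∎

In the frozen model $g\equiv2a/(N+1)$, and the same argument gives global stability for $a\le(N+1)/8$. We now show that the much smaller range (7) has the correct order for (4). We construct periodic solutions as fixed points of return maps, a method that goes back to Jones [8].

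The main ingredient is the spike and crash of the delayed logistic equation at large gain, whose asymptotics were described by Fowler [4]. Put $\eta=e^{-3a}/N$. Call $x$ *primed at time $P$* if
$$
\tfrac12e^{as}\le x(P+s)\le\tfrac12e^{2as/5}\quad(-1\le s\le0),\qquad x\le\eta\ \text{ on }[P-N,P-N+2].
$$

**Lemma 1.** *Let $a\ge8$ and $N\ge16$.*

*(a) Suppose that (4) holds and $x\le\frac12=x(P)$ on $[P-2,P]$, and that $x\le\eta$ on $[P-N-1,P-N+2]$. Then $\dot z\ge2a/5$ on $[P-1,P]$, and $x$ is primed at $P$.*

*(b) Suppose that $x$ is primed at $0$ and that (4) holds on $[0,2]$. Then*
$$
x\le e^a\ \text{ on }[0,2],\qquad x(1)\ge e^{a-2},\qquad z(2)\le2a-e^{a-2}.
$$

*Proof.* (a) Since $\dot z\le a$, we have $x_1\ge\frac12e^{-2a}$ on $[P-1,P]$. By (5),
$$
\dot z\ge a(1-2e^{-a})(\tfrac12-\eta)\ge2a/5
$$
there. Integrating $2a/5\le\dot z\le a$ backwards from $P$ gives the claim.

(b) The bound $x\le e^a$ follows as in Theorem 2. On $[0,1]$ we have $x_1\ge\frac12e^{-a}$ and $x_N\le\eta$, so (5) gives $\dot z\ge a-ax_1-3ae^{-2a}$. Also $a\int_{-1}^0x\le5/4$. Hence
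$$
z(t)\ge at-\ln2-\tfrac54-3ae^{-2a}\ge at-2\qquad(0\le t\le1).
$$
On $[1,2]$, (5) gives $\dot z\le g-gx_1\le a-ax_1+aN\eta$. Since $z(1)\le a-\ln2$,
$$
z(2)\le2a-\ln2-e^{-2}(e^a-1)+ae^{-3a}\le2a-e^{a-2}.\qquad∎
$$

The crash has depth at least of order $e^a$, while priming the next spike needs a depth of about $\ln N$. This is the origin of the double logarithm.

**Theorem 3.** *There is $N_0$ such that, if $N\ge N_0$ and*
$$
\ln\ln N+3\le a\le\tfrac12\ln N,
$$
*then (4) has a periodic solution with $\max x\ge e^{a-2}$ and $\min x\le\exp(2a-e^{a-2})$.*

*Proof.* All estimates below hold for large $N$, uniformly in the stated range of $a$. Let $L=3ae^a$. Let $K$ be the set of continuous functions $\phi$ on $[-N,0]$ that are primed at $0$ and satisfy $e^{-L}\le\phi\le\frac12$. It is nonempty, closed, bounded and convex.

For $\phi\in K$, solve a modified equation: (4) with $g$ replaced by $\min\{g,3a/N\}$ for $4\le t\le N$. The bounds (6) still hold. Let $P\le\infty$ be the first time after $2$ at which $x=\frac12$. We find a periodic solution of the modified equation, and then show that the modification is inactive on it.

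*Step 1: the crash.* Lemma 1(b) gives $z(2)\le2a-e^{a-2}$. We have $\dot z\le3a/N$ on $[4,N]$ and $\dot z\le a$ elsewhere. Since $\ln N\le e^{a-3}$,
$$
z\le11a-e^{a-2}\le\ln\eta\qquad\text{on }[2,N+4].\tag{9}
$$
In particular, $P>N+4$.

*Step 2: the slow rise.* On $[3,N]$ we have $x_1\le\eta$ and $x_N\le\frac12$. Hence $\dot z\ge0.45a/N$, and $z(N)\ge z(4)+2a/5$. On $[N,N+2]$, (6) shows that the total fall of $z$ is at most $2ae^a/N\le\ln2$. On $[N+2,\min\{P,2N\}]$ we have $x_1\le\frac12$ and $x_N\le\eta$, so $\dot z\ge g/4>0$. Thus
$$
z(t')\ge z(t)-\ln2\qquad\text{for }3\le t\le t'\le\min\{P,2N\}.\tag{10}
$$
By (6), $z\ge-\ln2-2ae^a-2a$ on $[0,4]$. Therefore $z\ge-L$ on $[0,\min\{P,2N\}]$.

*Step 3: the return.* Put $h=z-z(4)-3$, so that $h(N+4)\ge2a/5-4$. For $N+4\le t\le\min\{P,N+4+N/a\}$ we have $z_N\le z(4)+3$. If $h$ has reached a level $j$ in this interval, then from one time unit later (5) gives
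$$
\dot h\ge\frac a8\min\{1,e^j/N\}.
$$
So $h$ passes from $j$ to $j+1$ in time at most $2+(8N/a)e^{-j}$. At most $L+1$ such steps bring $x$ to $\frac12$. Their total duration is at most
$$
2(L+1)+\frac{16N}{a}\,e^{4-2a/5}<\frac Na,
$$
because $a\to\infty$ and $a^2e^a=o(N)$. Hence $P\le N+4+N/a\le2N-2$.

*Step 4: the fixed point.* By (9) and Lemma 1(a), $x$ is primed at $P$ and $\dot z(P)>0$. So $\phi\mapsto x(P+\cdot)$ maps $K$ continuously into itself. Its image is equicontinuous by (6). Schauder's theorem gives a fixed point, and we extend the corresponding solution with period $P$.

For $4\le t\le N$, periodicity and (10) give
$$
z(t-N)=z(t-N+P)\ge z(t-1)-\ln2.
$$
Thus $x_1\le2x_N$, and $g\le3a/N$ by (5). The periodic function therefore solves (4). Its maximum and minimum are bounded as stated by Lemma 1(b). ∎

Let $a_G(N)$ be the supremum of the numbers $a_0$ such that (4) is globally stable for every $a\in(0,a_0)$.

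**Corollary 1.** *For all sufficiently large $N$,*
$$
\ln\ln N-\ln\ln\ln N-1\ \le\ a_G(N)\ \le\ \ln\ln N+3.
$$

*Proof.* Below the left-hand bound we have $2ae^a\le(2/e)\ln N$, so (7) holds for large $N$. The right-hand bound follows from Theorem 3. ∎

At larger gains, the oscillations capture an open set of initial conditions that describes an ordinary start-up.

**Theorem 4.** *Let $N\ge16$ and $a\ge3\ln N$. Every solution of (4) with $x\le e^{-a(2N+2)}$ on $[-N,0]$ satisfies*
$$
\limsup_{t\to\infty}x(t)\ge e^{a-2},\qquad\liminf_{t\to\infty}x(t)\le\exp(2a-e^{a-2}),
$$
*and at least one of these solutions is periodic. If $N$ exceeds an absolute constant, they all converge to one orbitally asymptotically stable limit cycle.*

*Proof.* Let $t_1$ be the first time at which $x=\frac14$. By (6), $t_1\ge2N+1$. For $0\le t\le t_1+1$ we have $\dot z\ge g/2\ge a/(2N)$, so $t_1$ is finite. For $N\le t\le t_1+1$ it follows that
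$$
z_1-z_N\ge\frac{a(N-1)}{2N}\ge\ln N.
$$
By (5), $\dot z\ge a/4$ on this interval. So $x$ first reaches $\frac12$ at a time $P\in(t_1,t_1+1)$. For $0\le t\le P-N+2$,
$$
z(t)\le-a(N-2)/4\le-3a-\ln N=\ln\eta.
$$
Lemma 1 now gives $x(P+1)\ge e^{a-2}$, and $z(P+s)\le as-e^{a-2}$ for $s\ge2$.

The hypotheses imply
$$
\frac{e^{a-2}}a\ge\frac{N^3}{3e^2\ln N}>3N+4.
$$
Hence $z<-a(2N+2)$ on $[P+2,P+N+2]$. The initial condition has been reproduced, and the argument repeats indefinitely.

By (6), we also have $z>-L$ on this interval, where now $L=3(N+2)ae^a$. Let $\Pi$ send the initial segment of $z$ to its segment at time $P+N+2$. This is a continuous compact map of the convex set $\{-L\le z\le-a(2N+2)\}$ into itself. Schauder's theorem gives a periodic solution. The last assertion is proved in Appendix B. ∎

*Example 1.* For $\tau_1=1$ ms and $\tau_2=100$ ms, the equilibrium is locally stable up to $a_H\approx50.5$, where the bifurcation is super-critical. Yet for every $a\ge14$, a start from sufficiently small rates never settles.

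### 4.2. With unequal numbers of flows

The oscillations above use gains larger than $\pi/2$. When the long flows are in the majority, this is no longer necessary.

**Theorem 5.** *Let $a=3/2$ and $m=13$. For all sufficiently large $N$, the equilibrium of (3) is locally asymptotically stable but not globally stable. There is a nonempty open set of initial functions whose solutions satisfy*
$$
\limsup_{t\to\infty}y(t)\ge12,\qquad\liminf_{t\to\infty}x(t)\le10^{-6}x^*.
$$
*One of these solutions is periodic, with period between $4.94\,\tau_2$ and $5.94\,\tau_2$.*

The proof is in Appendix C. The idea is that, on an almost empty link with $\tau_1\ll\tau_2=1$, the function $W=e^{at}/x$ nearly solves the linear equation
$$
\dot W(t)=-\frac{ae^a}{m}\,W(t-1).
$$
All solutions of this equation oscillate when $ae^a/m>1/e$ [5]. A zero of $W$ corresponds to a sudden jump, in which the short flows alone fill the link. The long flows arrive at that same rate one round trip later.

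*Example 2.* Take 10 flows of one kind and 130 of the other, with $a=3/2$. If their round-trip times are equal, the link is globally stable by Wright's theorem. If the round-trip time of the 10 flows is made short enough, it is not.

## 5. Contributions

We studied a single RCP link with two delays and no queue feedback, with the round-trip time averaged over arriving packets. With equal numbers of flows, freezing this average changes neither the local stability boundary nor the type of the Hopf bifurcation. It does change the order of the global stability threshold, which is $N$ in the frozen model and $\ln\ln N$ in the model (1)–(2). With unequal numbers of flows, global stability can fail for a gain below $\pi/2$. So removing queue feedback does not by itself exclude large oscillations, and the method of averaging needs separate attention.

Several points remain open. We have not determined the stability of the cycles in Theorem 3, and we have not treated the range $\frac12\ln N<a<3\ln N$. The lower bounds on $N$ in Theorems 3 and 5, and in the last assertion of Theorem 4, are not explicit. We have not considered queue feedback, or weighting by source rates when the forward delays are positive. Finally, the fluid model ignores packet loss, rate limits and smoothing of the measured average, all of which could affect an implementation.

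## Appendix A. Type of the Hopf bifurcation

We prove Theorem 1. Scale time so that $\tau_1=\vartheta\in(0,\pi/2]$ and $\tau_2=\pi-\vartheta$. Put $a=\kappa a_H$, $\zeta=\ln2x$, and
$$
S=\sin\vartheta,\qquad c=\cos2\vartheta,\qquad\delta=1-\frac{2\vartheta}\pi,\qquad d=\delta\cos\vartheta.
$$
Define
$$
\mathcal L\zeta=\frac{\zeta(t-\tau_1)+\zeta(t-\tau_2)}{2S},\qquad\mathcal D\zeta=\frac\delta2\big(\zeta(t-\tau_2)-\zeta(t-\tau_1)\big).
$$
Since $\overline T=\frac\pi2\big(1+\delta\tanh\frac{\zeta(t-\tau_2)-\zeta(t-\tau_1)}2\big)$, the equation through third order is
$$
\dot\zeta+\dot\zeta\,\mathcal D\zeta+\kappa\,\mathcal L\big(\zeta+\tfrac12\zeta^2+\tfrac16\zeta^3\big)=0.
$$
On $1,e^{it},e^{2it}$, the operator $\mathcal L$ multiplies by $1/S,\,-i,\,c/S$, and $\mathcal D$ multiplies by $0,\,-d,\,2idS$.

At $\kappa=1$, a characteristic root $i\omega$ with $\omega>0$ requires $\omega$ to be an odd integer with $\omega S=|\sin\omega\vartheta|$. Hence $\omega=1$. Zero is not a root, and stability for $\kappa<1$ excludes roots in the open right half-plane. The derivative of the characteristic function at $i$ is
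$$
\chi'=1+\frac{\pi d}{2S}+\frac{i\pi}2.
$$
So the root is simple, and $\operatorname{Re}(d\lambda/d\kappa)=\operatorname{Re}(i/\chi')>0$.

By the Hopf theorem [6], there is a branch of cycles with
$$
\zeta=2\varepsilon\cos\omega t+\varepsilon^2\big(p_0+2\operatorname{Re}(p_2e^{2i\omega t})\big)+\cdots,\qquad\kappa=1+\mu_2\varepsilon^2+\cdots,\qquad\omega=1+\omega_2\varepsilon^2+\cdots.
$$
The branch is super-critical and orbitally asymptotically stable if $\mu_2>0$. The terms of order $\varepsilon^2$ give
$$
p_0=-1,\qquad p_2=-\frac{c-2idS}{2(c+2iS)}.
$$
The coefficient of $\varepsilon^3e^{i\omega t}$ gives
$$
\chi'\omega_2-\mu_2+\tfrac12-p_2(1+2d+2idS)=0.
$$
We eliminate the real number $\omega_2$ and use $c^2+4S^2=1+4S^4$ to obtain
$$
(1+4S^4)\,\mu_2=(1+d)X+\Big(\frac{2S}\pi+d\Big)Z,
$$
where
$$
X=c^2+2S^2(1-2d+cd),\qquad Z=c(1+d)(1+2d)-dc^2+4S^2d^2.
$$

*Case $\vartheta\le\pi/4$.* Here $c\ge0$ and $\frac13<d\le1-S^2$, since $\delta\le\cos\vartheta$. Hence $X\ge c^2-2S^4c$ and $Z>c(1+d)^2$. As $S^3\le2^{-3/2}<4/(3\pi)$,
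$$
(1+4S^4)\mu_2>2Sc(1+d)\Big(\frac{1+d}\pi-S^3\Big)\ge0.
$$

*Case $\vartheta>\pi/4$.* Put $u=-c\in(0,1]$. Concavity of the cosine gives $\delta\le\cos\vartheta/\sqrt2$, so $d\le\frac38(1-u)$. It follows that
$$
X\ge\tfrac14+\tfrac58u+\tfrac{11}8u^2,\qquad Z\ge-u(1+d)(1+3d),
$$
and that
$$
\Big(\frac{2S}\pi+d\Big)(1+3d)\le\tfrac23+3d+3d^2\le\tfrac94-\tfrac{19}{12}u.
$$
Therefore
$$
\frac{(1+4S^4)\mu_2}{1+d}\ge\tfrac14-\tfrac{13}8u+\tfrac{71}{24}u^2.
$$
This quadratic has negative discriminant, so $\mu_2>0$. ∎

## Appendix B. Stability of the large limit cycle

We complete the proof of Theorem 4. The estimates hold for large $N$, uniformly in $a\ge3\ln N$. The image of $\Pi$ then lies in the interior of the convex set $K'=\{-L\le z\le-5aN\}$. For initial data in $K'$ we have $4N\le P\le N+4L/a$. The crossing at $P$ is transversal, so $\Pi$ is continuously differentiable. We show that it contracts $K'$.

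Write $g=aG(z_1-z_N)$ with $G(s)=(1+e^s)/(N+e^s)$. Then $0\le G'(s)\le\min\{\frac14,Ne^{-s}\}$. The variational equation has the form $\dot\xi=A\xi_1+B\xi_N$, with
$$
|A|+|B|\le2aG'(z_1-z_N)\,|1-y|+ay.
$$
Over a unit time interval, the supremum norm of the segment of $\xi$ grows by a factor of at most $1+a$ if $y\le1$. In any case the factor is at most $e^{2a}$. Up to time $P+N+2$, we can have $y>1$ only on $[P+1,P+3]$ and $[P+N,P+N+2]$. So the growth factor over any subinterval of length at most $3N$ is bounded by
$$
\Gamma=(1+a)^{3N+1}e^{12a}.
$$
On $[2N,P-N]$ we have $z_1-z_N\ge a(N-1)/4$ and $y\le e^{-aN/4}$. Hence $|A|+|B|\le\beta:=e^{-aN/5}$ there.

Take an initial perturbation of norm at most $1$. The function $\dot z$ solves the variational equation for $t\ge N$, and hence so does
$$
\tilde\xi=\xi-\frac{\xi(3N)}{\dot z(3N)}\,\dot z.
$$
Since $a/4\le\dot z\le a$ on $[N,3N]$, we have $|\tilde\xi|\le5\Gamma$ there. As $\tilde\xi(3N)=0$, it follows that $|\tilde\xi|\le5N\beta\Gamma$ on $[2N,3N]$. This bound grows by a factor of at most $e^{\beta P}\le2$ up to time $P-N$. It grows by a further factor of at most $\Gamma$ up to time $P+N+2$.

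The derivative of $\Pi$, applied to our perturbation, is the final segment of
$$
\xi-\frac{\xi(P)}{\dot z(P)}\dot z=\tilde\xi-\frac{\tilde\xi(P)}{\dot z(P)}\dot z.
$$
Using $|\dot z|\le2ae^a$ and $\dot z(P)\ge a/4$, we obtain
$$
\|D\Pi\|\le10N\beta\Gamma^2(1+8e^a)=\exp\big(-aN/5+O(N\ln a+a)\big)<\tfrac12.
$$
Thus $\Pi$ has a unique fixed point in $K'$. This point is interior and attracts all of $K'$, which proves the assertion. ∎

## Appendix C. Oscillations at $a=3/2$

We prove Theorem 5. Local stability follows from $a<\pi/2$. Take $\tau_2=1$ and $\tau_1=\varepsilon=1/N$. We first study the limit $\varepsilon=0$. With $v(t)=13x(t-1)$, equation (3) becomes
$$
\dot z=a\,\frac{(x+v)(1-x-v)}v=a\Big(1-v-2x+\frac{x(1-x)}v\Big).\tag{11}
$$
Consider initial functions in the closed convex set
$$
K=\Big\{\phi\in C[-1,0]:\ \phi(0)=\tfrac12,\quad e^{-30}\le\phi(s)\le\frac1{2+2600|s|}\Big\}.
$$
For $t\ge0$, the solutions satisfy $0<x<1$ and $\dot z\ge-21$.

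**Step 1: the short flows fill the link.** For $0\le t<1$ we have $v\le1/(200(1-t))$. We claim that
$$
x(t)>p(t):=1-\frac1{200(1-t)}-\frac12e^{-50t}\qquad(0\le t\le0.98).
$$
This holds at $t=0$, and $p\ge0.49$ on the whole interval. At a first point of equality, (11) gives $\dot x\ge ax^2e^{-50t}/(2v)>0$. If $t\ge0.2$, then $\dot p<0$. If $t\le0.2$, then $v\le1/160$, so $\dot x\ge28e^{-50t}>\dot p$. Both cases are impossible at a first point of equality.

In particular, $x(0.98+s)\ge0.749e^{-21s}$ for $s\ge0$. Hence
$$
x\ge0.49\ \text{ on }[0,1],\qquad\int_0^sx\ge0.98s-0.01\quad(0\le s\le0.98),\qquad\int_0^{1.5}x\ge0.985.\tag{12}
$$

**Step 2: the crash.** For $t\ge1$ put
$$
E(t)=\exp\Big(a\int_1^t(1-v)\Big),\qquad W=E/x.
$$
Then $\dot W=aE\,(2-(1-x)/v)$. On $[1,2]$ we have $v\ge6$, so $W$ is increasing and $W>1$. By (12),
$$
x(1+s)\le e^{0.195-17.6s}\qquad(0\le s\le0.98).\tag{13}
$$
Also by (12), $E\le e^{-16}$ on $[1.98,2.5]$, and $E(t)\le e^{1.5(t-1)-19.2}$ for $t\ge2.5$. Thus $E<1.7\times10^{-6}$ on $[1.98,4.94]$.

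For $t\ge2$, the equation for $W$ reads
$$
\dot W(t)=-k(t)W(t-1)+aE\Big(2+\frac xv\Big),\qquad k(t)=k_+\exp\Big(-a\int_{t-1}^tv\Big),\tag{14}
$$
where $k_+=ae^a/13=0.51711\ldots$.

For a constant $b>0$, let
$$
U_b(t)=\sum_{0\le j\le t}\frac{(-b)^j(t-j)^j}{j!}
$$
be the fundamental solution of $\dot U=-bU(t-1)$. It equals $1$ on $[0,1]$ and is nonincreasing up to its first zero. Variation of constants gives
$$
W(t)=U_b(t-t_0)W(t_0)+\int_{t_0}^tU_b(t-s)f(s)\,ds,\tag{15}
$$
where $f=\dot W$ on $[t_0,t_0+1)$, and $f=\dot W+bW(\cdot-1)$ afterwards.

Take $t_0=2$ and $b=k_+$. By (14), $f\ge0$ after time $3$. On $[2,3]$ we have $f(s)\ge-k(s)W(2)$, and (12) gives
$$
\int_2^3k\le\frac{k_+}{19.5\times0.49}<0.055.
$$
So, for $2\le t\le4.94$,
$$
\frac{W(t)}{W(2)}\ge U_{k_+}(t-2)-0.055\,U_{k_+}\big(\max\{t-3,0\}\big).
$$
The right side exceeds $0.4$ for $t\le4$, and it decreases on $[4,4.94]$. Since $U_{k_+}(2.94)>0.1149$ and $U_{k_+}(1.94)<0.514$, it exceeds $0.086$ throughout. Consequently
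$$
x<2\times10^{-5}\ \text{ on }[1.98,4.94],\qquad v<2.6\times10^{-4}\ \text{ on }[2.98,5.94].\tag{16}
$$

**Step 3: the next jump.** Let $t^*\le\infty$ be the first time after $4.94$ at which $x=0.505$, and let $T=\min\{t^*,5.94\}$. By (13) and (16), $1-x-v\ge0.49$ on $[2.28,T]$. Hence
$$
\dot z\ge0.49\,a\Big(1+\frac xv\Big)\ \text{ on }[2.28,T],\qquad\frac d{dt}\frac1x\le-\frac{0.49a}v\le-2800\ \text{ on }[2.98,T].\tag{17}
$$
Moreover, $z(2.28)\ge\ln0.49-21\times1.28>-27.6$.

We claim that $t^*<5.94$. Suppose not. For $3.28\le t\le5.94$, (13) and (16) give
$$
a\int_{t-1}^tv\le\frac{19.5}{17.6}\,e^{0.195-17.6\times0.28}+0.0004<0.011,
$$
so $k(t)>0.51$. Direct evaluation gives $U_{0.51}(3.63)<-0.001$. Hence $U_{0.51}$ has a first zero $\theta<3.63$.

Apply (15) with $b=0.51$ and $t_0=2.28$, at the time $t_2=2.28+\theta<5.91$. By (14), $f\le aE(2+x/v)$. The kernel lies in $[0,1]$, and $E$ is increasing on $[2.28,t_2]$. Dividing by $E(t_2)$ and using (17), we obtain
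$$
\frac1{x(t_2)}\le\int_{2.28}^{t_2}a\Big(2+\frac xv\Big)\,dt\le1.5\times3.63+\frac{27.6}{0.49}<62.
$$
By (16), this forces $t_2>4.94$. By (17), $1/x$ would then vanish before the time $5.91+62/2800<5.94$. This contradiction proves the claim.

**Step 4: a positive short delay.** Let $x^\varepsilon=e^{z^\varepsilon}$ solve (3), with an initial function whose logarithm is within $\varepsilon$ of $\ln\phi$ for some $\phi\in K$. The right side of (3) is a smooth function of $\varepsilon$, $z(t-\varepsilon)$ and $z(t-1)$, including at $\varepsilon=0$. The solutions $z$ of (11) are bounded on $[-1,6]$ and Lipschitz on $[0,6]$, uniformly over $K$. The interval $[0,\varepsilon]$ contributes an error $O(\varepsilon)$. Gronwall's inequality therefore gives $z^\varepsilon\to z$ uniformly on $[0,6]$. The equation then gives convergence of the derivatives on $[2,6]$. Both limits are uniform in $\phi\in K$.

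By (16) and (17), the following statements hold for all small $\varepsilon$:

* $x^\varepsilon<\frac12$ on $[2,4.94]$, and $x^\varepsilon(t^*)>\frac12$;
* $x^\varepsilon\ge e^{-30}$ and $\frac d{dt}(1/x^\varepsilon)\le-2600$ on $[3,t^*]$.

So the first time $P>2$ at which $x^\varepsilon=\frac12$ lies in $(4.94,5.94)$. The crossing is transversal, and $x^\varepsilon(P+\cdot)\in K$.

Every solution that starts in an open neighborhood of $K$ therefore returns to $K$ infinitely often. In each cycle, Step 1 gives $x^\varepsilon(1/2)>0.98$, and hence $y(3/2)>12$. Likewise, (13) gives $x^\varepsilon(1.98)<5\times10^{-8}<10^{-6}x^*$. Finally, the return map is continuous and compact on $K$, so Schauder's theorem provides the periodic solution. ∎

## References

[1] Abuthahir, G. Raina, Impact of queue feedback on the stability and dynamics of a Rate Control Protocol (RCP) with two delays, arXiv:1906.07718 (2019).

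[2] S. Bernard, F. Crauste, Optimal linear stability condition for scalar differential equations with distributed delay, Discrete Contin. Dyn. Syst. Ser. B 20 (2015); arXiv:1405.7333.

[3] N. Dukkipati, M. Kobayashi, R. Zhang-Shen, N. McKeown, Processor sharing flows in the Internet, Proc. IWQoS (2005).

[4] A. C. Fowler, An asymptotic analysis of the delayed logistic equation when the delay is large, IMA J. Appl. Math. 28 (1982).

[5] I. Győri, G. Ladas, Oscillation Theory of Delay Differential Equations, Oxford University Press, 1991.

[6] B. D. Hassard, N. D. Kazarinoff, Y.-H. Wan, Theory and Applications of Hopf Bifurcation, Cambridge University Press, 1981.

[7] S. Jain, D. Loguinov, PIQI-RCP: design and analysis of rate-based explicit congestion control, Proc. IWQoS (2007).

[8] G. S. Jones, The existence of periodic solutions of $f'(x)=-\alpha f(x-1)\{1+f(x)\}$, J. Math. Anal. Appl. 5 (1962).

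[9] F. Kelly, G. Raina, T. Voice, Stability and fairness of explicit congestion control with small buffers, Comput. Commun. Rev. 38(3) (2008) 51–62.

[10] H. L. Smith, H. R. Thieme, Monotone semiflows in scalar non-quasi-monotone functional differential equations, J. Math. Anal. Appl. 150 (1990).

[11] J. B. van den Berg, J. Jaquette, A proof of Wright's conjecture, J. Differential Equations 264 (2018); arXiv:1704.00029.

[12] T. Voice, Abuthahir, G. Raina, Global stability of the Rate Control Protocol (RCP) and some implications for protocol design, arXiv:1810.01411 (2018).

[13] T. Voice, G. Raina, Stability analysis of a max-min fair Rate Control Protocol (RCP) in a small buffer regime, IEEE Trans. Automat. Control 54 (2009) 1908–1913.

[14] E. M. Wright, A non-linear difference-differential equation, J. Reine Angew. Math. 194 (1955) 66–87.
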